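# A Short Convergence Proof for Inexact-ADMM Based Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated meta-learning lets edge nodes with little data train a common initialization for new tasks. Yue, Ren, Xin, Lin and Zhang proposed the algorithm ADMM-FedMeta for this purpose. Their main theorem states that, for non-convex losses, its limit points are stationary and it reaches an $\epsilon$-stationary point in $\mathcal O(1/\epsilon^2)$ communication rounds. We give a short, self-contained proof. The local and dual variables can be eliminated exactly, leaving a two-step gradient recursion for the meta-model. One telescoping inequality then shows that the squared gradient norms are summable. The argument does not use the augmented Lagrangian, and it needs weaker conditions on the hyper-parameters. The original theorem also asserts that a limit point exists. We prove this for every admissible regularization weight except possibly the smallest, and show that it can fail there.

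## 1 Introduction

Learning at the network edge is limited by the data and computing power of each node. Federated meta-learning addresses both limits by training one meta-model across many nodes, which a new node then adapts with a gradient step. Yue et al. [1] add a regularizer that keeps the meta-model near a prior model. They solve the resulting problem with ADMM-FedMeta, a version of the alternating direction method of multipliers (ADMM) in which the subproblems are linearized and Hessian-vector products are replaced by finite differences.

The main result of [1] is its Theorem 1, on convergence and communication complexity. The proof follows the augmented Lagrangian, which need not decrease because of the finite-difference error. Beyond smoothness, it needs four lemmas: a bound on the dual increments, a local descent estimate, a global descent estimate, and a lower bound on the Lagrangian. It then separates the rounds into two subsequences and transfers stationarity from the Lagrangian back to the objective.

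We avoid all of these steps. In each round, every node linearizes at the same point, the current meta-model. Its local and dual variables are therefore explicit in terms of that point and its last two gradient estimates. Substituting them into the aggregation rule gives a gradient method that can be analyzed on the objective itself.

Our contributions are the following.

- We prove the convergence theorem from one identity and one descent inequality. No result of [1] and no convergence theorem from elsewhere is invoked.
- We replace the three penalty conditions per node in [1] by one weaker condition on the sum of the penalties, whose coefficients cannot be lowered. The finite-difference parameters need only be square-summable.
- We correct two points in the printed statement. A limit point may fail to exist at one critical regularization weight, and the smoothness constant has a misprint that matters only for large inner learning rates. Counterexamples show that both corrections are necessary.

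## 2 Related Work

Three lines of work bear on the proof.

**Meta-Learning.** The one-step objective is that of MAML, due to Finn et al. [2]. Fallah et al. [3] analyze its smoothness and introduce Hessian-free MAML, whose finite-difference estimator is the one used here. Lemma 1 contains standard estimates of the kind found in [1, 3]. We prove them for completeness.

**ADMM.** Hong et al. [4] analyze non-convex consensus ADMM by expressing the dual variables as gradients and showing that the augmented Lagrangian decreases. The corresponding identity for ADMM-FedMeta is in [1, Appendix B], where it serves to estimate the Lagrangian. We use it to remove the variables altogether. Zhou and Li relate linearized ADMM to conventional federated learning [5]. They also analyze a different inexact federated ADMM through an error-corrected Lagrangian, assuming coercivity to bound the iterates [6]. We know of no earlier proof of the theorem of [1] other than the original.

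**Reflected Gradient Methods.** Without errors, our recursion (7) is a case of the three-operator forward-reflected-backward iteration of Malitsky and Tam [7], which is related to Popov's method [8]. Wang and Wang [9] and Wang et al. [10] study forward-reflected-backward splitting for non-convex minimization. For $\lambda=0$, our penalty condition is the step size bound $1/(3L)$ given by [10, Theorem 3.6(B)]. These two works use exact gradients and a proximal step for the second summand, so they do not cover (7) as stated. Telescoping the objective together with a multiple of the last squared step is also a known device; see [9, 11]. Our contribution is the reduction of ADMM-FedMeta to this setting and the direct proof that results.

## 3 Federated Meta-Learning With Regularization

We recall the problem and the algorithm of [1].

### 3.1 Problem Formulation

Let $\mathcal I$ be a set of $I$ nodes with weights $w_i>0$ summing to one. Node $i$ has empirical losses $L_i^s,L_i^q:\mathbb R^n\to\mathbb R$ on its support and query sets. For a learning rate $\alpha>0$, put

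$$
\phi_i(\theta)=\theta-\alpha\nabla L_i^s(\theta),\qquad F_i=L_i^q\circ\phi_i,\qquad f=\sum_{i\in\mathcal I}w_iF_i .
$$

A prior model $\theta_p$ and a differentiable, strictly convex function $h$ define the Bregman regularizer

$$
D(\theta)=h(\theta)-h(\theta_p)-\langle\nabla h(\theta_p),\theta-\theta_p\rangle .
$$

Given a weight $\lambda\ge0$, the problem is

$$
\min_{\theta\in\mathbb R^n}\ F(\theta)=f(\theta)+\lambda D(\theta). \tag{1}
$$

### 3.2 The Inexact-ADMM Based Algorithm

Fix penalties $\rho_i>0$ and finite-difference parameters $\delta_{i,t}>0$, and write $\rho=\sum_i\rho_i$. Starting from arbitrary $\theta^0$ and $y_i^{-1}$, round $t\ge0$ has two stages.

- **Local update.** Node $i$ computes
$$
r_i^t=\nabla L_i^q(\phi_i(\theta^t)),\qquad
g_i^t=\frac{\nabla L_i^s(\theta^t+\delta_{i,t}r_i^t)-\nabla L_i^s(\theta^t-\delta_{i,t}r_i^t)}{2\delta_{i,t}} .
$$
With the gradient estimate $G_i^t=r_i^t-\alpha g_i^t$, it sets
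$$
\theta_i^t=\theta^t-\frac{y_i^{t-1}+w_iG_i^t}{\rho_i},\qquad
y_i^t=y_i^{t-1}+\rho_i(\theta_i^t-\theta^t). \tag{2}
$$

- **Global aggregation.** The platform sets
$$
\theta^{t+1}=\frac1\rho\Big(\sum_{i\in\mathcal I}(y_i^t+\rho_i\theta_i^t)-\lambda\nabla D(\theta^t)\Big). \tag{3}
$$

## 4 Performance Analysis

We first state the convergence theorem and check that it covers the setting of [1]. We then show that its restrictions are needed.

### 4.1 Convergence Analysis

**Definition 1 ($\epsilon$-FOSP).** A point $\theta$ is an $\epsilon$-approximate first-order stationary point if $\|\nabla F(\theta)\|\le\epsilon$.

**Assumption 1 (Lower Bound).** $\inf F>-\infty$.

**Assumption 2 (Smoothness and Bounded Gradient).** The functions $L_i^s$, $L_i^q$ and $D$ are $C^2$. The gradients of $L_i^s$ and $L_i^q$ are $\mu_i$-Lipschitz and have norm at most $\beta_i$. The gradient of $D$ is $\mu_r$-Lipschitz.

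**Assumption 3 (Lipschitz Hessian).** $\nabla^2L_i^s$ is $\zeta_i$-Lipschitz.

These are Assumptions 1–3 of [1], where the loss bounds are imposed for arbitrary datasets and used for both the support and query sets. The bounded-variance assumption of [1] is not needed.

**Lemma 1.** *Under Assumptions 2 and 3, $\nabla F_i$ is Lipschitz with constant*

$$
\nu_i=(1+\alpha\mu_i)^2\mu_i+\alpha\beta_i\zeta_i, \tag{4}
$$

*and $\|G_i^t-\nabla F_i(\theta^t)\|\le\frac12\alpha\zeta_i\beta_i^2\delta_{i,t}$.*

*Proof.* Both claims follow by direct calculation; see Appendix A. ∎

Write $\nu=\sum_iw_i\nu_i$, so that $\nabla f$ is $\nu$-Lipschitz.

**Assumption 4 (Hyper-parameters).** $\sum_t\delta_{i,t}^2<\infty$ for every $i$, and

$$
\kappa:=\rho-\tfrac32\nu-\tfrac12\lambda\mu_r>0. \tag{5}
$$

This is weaker than Assumption 5 of [1]. There, each sequence $\{\delta_{i,t}\}$ is non-increasing and summable, hence square-summable, and every node satisfies

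$$
\rho_i>8w_i\nu_i,\qquad
\rho_i>4w_i^2\nu_i^2\Big(\frac{4w_i\nu_i}{\rho_i^2}+\frac1{\rho_i}\Big)+\frac{\lambda\mu_r}{I},\qquad
\rho_i>3\nu_i. \tag{6}
$$

Summing the first two conditions over $i$ gives $\rho>8\nu$ and $\rho>\lambda\mu_r$, which imply (5).

The constant printed in [1] is $\bar\nu_i=(1+\alpha\mu_i)(1+\mu_i)\mu_i+\alpha\beta_i\zeta_i$, although the computation in its Appendix A yields (4). Since $\nu_i\le\max\{1,\alpha\}\bar\nu_i$, conditions (6) with $\bar\nu_i$ still give $\rho>3\nu$ and $\rho>\lambda\mu_r$ whenever $\alpha\le8/3$. So (5) also follows from the printed conditions in that range. For unrestricted $\alpha$ the constant has to be corrected, as Proposition 1(c) shows.

To discuss the existence of limit points, define

$$
\lambda_*=\inf\{s\ge0:\ f+sD\text{ is bounded below}\}.
$$

Assumption 1 already forces $\lambda\ge\lambda_*$.

**Theorem 1 (Convergence and Communication Complexity).** *Under Assumptions 1–4, for any initialization,*

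$$
S:=\sum_{t\ge1}\|\nabla F(\theta^t)\|^2<\infty .
$$

*Moreover:*

*(i) Every limit point of $\{\theta^t\}$ is a stationary point of (1). A limit point exists if $F$ is coercive, and $F$ is coercive whenever $\lambda\ne\lambda_*$.*

*(ii) At most $S/\epsilon^2$ of the iterates $\theta^1,\theta^2,\dots$ fail to be an $\epsilon$-FOSP. In particular, one is reached within $\lfloor S/\epsilon^2\rfloor+1=\mathcal O(1/\epsilon^2)$ communication rounds.*

*Proof.* With $G^t=-\sum_iy_i^t$, which equals $\sum_iw_iG_i^t$ for $t\ge0$, the updates (2)–(3) reduce to

$$
\theta^{t+1}=\theta^t-\frac1\rho\big(2G^t-G^{t-1}+\lambda\nabla D(\theta^t)\big). \tag{7}
$$

This is a gradient step on $F$, up to a perturbation controlled by the previous step and the finite-difference error. Summing the descent inequality shows that the steps, and hence the gradients, are square-summable. Appendix B gives the full argument and an explicit bound on $S$. ∎

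The exceptional weight is usually zero. Indeed, $\lambda_*=0$ if the losses are bounded below. The same holds if $h$ is strongly convex, because $\|\nabla F_i\|\le(1+\alpha\mu_i)\beta_i$ makes $f$ Lipschitz while $D$ grows quadratically. In either case, every conclusion of [1, Theorem 1] holds for all $\lambda>0$.

As in [1], no similarity between the nodes is assumed. Assumption 4 also admits the schedule $\delta_{i,t}=1/(10t+100)$ from the experiments of [1], which is square-summable but not summable.

### 4.2 Necessity of the Conditions

**Proposition 1.**

*(a) There is an instance satisfying all the assumptions of [1, Theorem 1], with $\lambda=\lambda_*=1$, in which $\{\theta^t\}$ has no limit point.*

*(b) Theorem 1 becomes false if either coefficient $\frac32$ or $\frac12$ in (5) is decreased.*

*(c) There is an instance with $\alpha=31$ satisfying all the assumptions of [1, Theorem 1], with the printed constant $\bar\nu_i$, in which $\{\theta^t\}$ alternates between two non-stationary points.*

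*Proof.* One node and one dimension suffice; see Appendix C. ∎

Parts (a) and (c) show that the printed statement is false without the two corrections. The proposition plays no role in the proof of Theorem 1.

## 5 Conclusion

The meta-model of ADMM-FedMeta follows an inexact reflected gradient method with step size $1/\sum_i\rho_i$. This identity reduces the convergence theorem to one telescoping inequality, under weaker conditions on the hyper-parameters. The reduction depends on all nodes linearizing at the current meta-model. It would be useful to know how much of it survives under partial participation or several local steps per round.

## Appendix

### A Proof of Lemma 1

By the chain rule, $\nabla F_i=Av$, where $A=\mathrm{Id}-\alpha\nabla^2L_i^s$ is the Jacobian of $\phi_i$ and $v=\nabla L_i^q\circ\phi_i$. The factor $A$ has norm at most $1+\alpha\mu_i$ and is $\alpha\zeta_i$-Lipschitz. The factor $v$ has norm at most $\beta_i$ and is $(1+\alpha\mu_i)\mu_i$-Lipschitz. Hence

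$$
\|\nabla F_i(x)-\nabla F_i(y)\|\le\|A(x)\|\,\|v(x)-v(y)\|+\|A(x)-A(y)\|\,\|v(y)\|\le\nu_i\|x-y\|.
$$

Next, the fundamental theorem of calculus gives

$$
\nabla F_i(\theta^t)-G_i^t=\frac\alpha2\int_{-1}^1\big(\nabla^2L_i^s(\theta^t+u\,\delta_{i,t}r_i^t)-\nabla^2L_i^s(\theta^t)\big)r_i^t\,du .
$$

The integrand has norm at most $|u|\,\zeta_i\beta_i^2\delta_{i,t}$, which proves the second claim. ∎

### B Proof of Theorem 1

**Elimination.** The two equations in (2) give, for $t\ge0$,

$$
y_i^t=-w_iG_i^t,\qquad \rho_i\theta_i^t=\rho_i\theta^t+y_i^t-y_i^{t-1}.
$$

Substituting into (3) yields (7). Put $d^t=\theta^{t+1}-\theta^t$ and $e^t=G^t-\nabla f(\theta^t)$. For $t\ge1$, equation (7) reads

$$
\nabla F(\theta^t)+\rho d^t=\nabla f(\theta^{t-1})-\nabla f(\theta^t)-2e^t+e^{t-1}.
$$

Therefore, with $\eta_t=\|2e^t-e^{t-1}\|$,

$$
\|\nabla F(\theta^t)+\rho d^t\|\le\nu\|d^{t-1}\|+\eta_t. \tag{8}
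$$

By Lemma 1 and Assumption 4, $E:=\sum_{t\ge1}\eta_t^2$ is finite.

**Descent.** The gradient of $F$ is $(\nu+\lambda\mu_r)$-Lipschitz, and $\rho-\frac12(\nu+\lambda\mu_r)=\kappa+\nu$. Using the quadratic upper bound, then (8), then $2ab\le a^2+b^2$ twice, we get for $t\ge1$

$$
\begin{aligned}
F(\theta^{t+1})-F(\theta^t)
&\le\langle\nabla F(\theta^t),d^t\rangle+\tfrac12(\nu+\lambda\mu_r)\|d^t\|^2\\
&\le-(\kappa+\nu)\|d^t\|^2+\nu\|d^{t-1}\|\|d^t\|+\eta_t\|d^t\|\\
&\le-\frac\kappa2\|d^t\|^2+\frac\nu2\big(\|d^{t-1}\|^2-\|d^t\|^2\big)+\frac{\eta_t^2}{2\kappa}.
\end{aligned}
$$

Summing over $t=1,\dots,T$ gives

$$
F(\theta^{T+1})+\frac\kappa2\sum_{t=1}^T\|d^t\|^2\le B:=F(\theta^1)+\frac\nu2\|d^0\|^2+\frac{E}{2\kappa}. \tag{9}
$$

Thus $\sum_{t\ge1}\|d^t\|^2\le2(B-\inf F)/\kappa$. By (8), $\|\nabla F(\theta^t)\|\le\rho\|d^t\|+\nu\|d^{t-1}\|+\eta_t$, so the triangle inequality in $\ell^2$ gives

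$$
\sqrt S\le(\rho+\nu)\sqrt{2(B-\inf F)/\kappa}+\nu\|d^0\|+\sqrt E<\infty .
$$

**Conclusions.** Each iterate that is not an $\epsilon$-FOSP contributes more than $\epsilon^2$ to $S$, which proves (ii). Also $\nabla F(\theta^t)\to0$, so every limit point is stationary by continuity. If $F$ is coercive, (9) confines the iterates to a bounded set, and a limit point exists.

Finally, suppose $\lambda>\lambda_*$ and choose $s\in[0,\lambda)$ with $f+sD$ bounded below. Since $F=(f+sD)+(\lambda-s)D$, it suffices to show that $D$ is coercive. By strict convexity, $D$ vanishes at $\theta_p$ and is positive elsewhere, so its minimum $m$ on the unit sphere about $\theta_p$ is positive. Convexity then gives $D(\theta)\ge m\|\theta-\theta_p\|$ whenever $\|\theta-\theta_p\|\ge1$. ∎

### C Proof of Proposition 1

Take $I=n=1$, $\theta_p=0$ and $\delta_{1,t}=2^{-t}$. Every sample has the same loss $\ell$, so $L_1^s=L_1^q=\ell$ and the variance assumption of [1] holds trivially.

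**Part (a).** Let $\ell(x)=-x$, $h(x)=\sqrt{1+x^2}$ and $\alpha=\lambda=1$. Assumptions 2 and 3 hold with all constants equal to one, and $\bar\nu_1=\nu_1$. Choose $\rho$ large enough for (6). The objective

$$
F(\theta)=\sqrt{1+\theta^2}-\theta-2
$$

is bounded below, and $\lambda_*=1$. Since $F'<0$ everywhere, there is no stationary point. By Theorem 1(i), there is no limit point.

**A two-cycle.** For the other two parts, let $h(x)=x^2/2$ and define $\ell\ge0$ by

$$
\ell(0)=\ell'(0)=0,\qquad \ell''(x)=\min\{1,\max\{0,2-|x|\}\}.
$$

Assumptions 1–3 hold with $\mu_1=\zeta_1=\mu_r=1$ and $\beta_1=\frac32$. Put $c=(1-\alpha)^2$ and $a=1/(2+\alpha)$. If $|\theta^t|\le a$, round $t$ evaluates $\ell'$ only on $[-1,1]$, where $\ell'(x)=x$. Hence $G^t=f'(\theta^t)=c\theta^t$.

Take $\lambda>0$, $\rho=(3c+\lambda)/2$, $\theta^0=a$ and $y_1^{-1}=ca$. Whenever $|\theta^t|=a$ and $G^{t-1}=-c\theta^t$, equation (7) gives

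$$
\theta^{t+1}=\theta^t-\frac{(3c+\lambda)\theta^t}{\rho}=-\theta^t .
$$

By induction, $\theta^t=(-1)^ta$, and $|F'(\theta^t)|=(c+\lambda)a>0$ for all $t$.

**Part (b).** If $p<\frac32$ or $q<\frac12$, choose $\lambda>0$ with $(3+\lambda)/2>p+q\lambda$. As $\alpha\to0$, both $c$ and $\nu$ tend to one. For small $\alpha$, the two-cycle therefore satisfies $\rho>p\nu+q\lambda\mu_r$.

**Part (c).** Take $\alpha=31$ and $\lambda=2$ in the two-cycle, so that $\rho=1351$ and $\bar\nu_1=110.5$. With $\bar\nu_1$ in place of $\nu_1$, the three right-hand sides in (6) are $884$, a number below $51$, and $331.5$. All three conditions hold. ∎
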